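# Optimal weights with adaptive patch shapes: an oracle inequality and the effective size of a patch

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-local means in which each pixel chooses its own patch from a given family of shapes. Images are periodic and the noise is white Gaussian with known variance. The benchmark is an oracle that sees the clean image, compares patches in the maximum norm, and minimizes at each pixel the risk bound of Jin, Grama, Kervrann and Liu over both the weights and the shape. For every family and every image, a data-driven weighted mean attains the average of this bound, up to logarithmic factors and a remainder equal to the noise variance divided by a combinatorial *effective size* of the family. A closely related effective size determines, up to logarithms, the minimax risk on self-similar images that are large compared with the patches. These sizes can be far below the number of pixels in a patch. For an $L\times W$ rectangle that is free to rotate, with $L\ge W\ge1$, both equal $L^{1/2}W^{3/2}$ up to a factor $(L/W)^{o(1)}$. The exponent comes from the incidence problem behind recent bounds for Heilbronn's triangle problem. The results are statistical: we give no polynomial-time algorithm.

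**Keywords:** image denoising, non-local means, shape-adaptive patches, oracle inequality, minimax risk, point-line incidences.

## 1 Introduction

Consider an image $f$ on a grid $\Omega$ of $n=N^2$ pixels, observed as
$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega, \tag{1}$$
where the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. Non-local means [2] estimates $f(x_0)$ by
$$\sum_{x\in\Omega}w(x,x_0)v(x),\qquad w(x,x_0)\ge0,\quad\sum_{x\in\Omega}w(x,x_0)=1, \tag{2}$$
with large weights on pixels whose patch resembles that of $x_0$. Jin, Grama, Kervrann and Liu [1], building on [3], found the weights that minimize a bound on the pointwise risk. Their solution fixes both the kernel and the local bandwidth. The patch remains to be chosen.

This choice matters. Non-local means with square patches and the usual thresholds is suboptimal near sharp edges [4], which motivated oriented rectangular patches [5]. Other methods select at each pixel among several shapes [6], or adapt the shape to the data [7]. Richer families contain better matches, but the right match is then harder to identify from noisy data.

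Existing theory does not quantify this trade-off. The results of [1, 4, 5, 8] concern specific classes, such as Hölder, cartoon or periodic images. The filters of [9, 10] adapt to an unknown convolution oracle on prescribed boxes. The selection rules of [11, 12] choose among local kernel estimators. Blanchard, Fermanian and Marienwald [13] average similar vectors without any smoothness assumption, but the vectors have independent noises and one common set of coordinates.

We treat an arbitrary family of shapes and an arbitrary image. Patches are compared in the maximum norm, and the search window is the whole image. We obtain three results.

1. One filter of the form (2) matches, in mean squared error, the risk bound of the oracle that optimizes weights and shape at every pixel. It loses logarithmic factors and a remainder $\sigma^2/\underline m$, where $\underline m$ is an effective size of the family (Theorem 3.1).
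2. Suppose that every pixel has a patch with $K$ matches within distance $a\le\sigma$. On large enough images, the minimax risk is then $a^2+\sigma^2/K+\sigma^2/\overline m$ up to logarithms, where $\overline m\ge\underline m$ is a second effective size (Theorem 3.2).
3. For rotating $L\times W$ rectangles, both sizes are $L^{1/2}W^{3/2}(L/W)^{o(1)}$ (Theorem 3.4). Choosing the orientation pixel by pixel therefore divides the useful size of the patch by about $\sqrt{L/W}$.

The main step shows that any self-similar image has a short approximate description by copy instructions, in the spirit of macro schemes in text compression [14]. Listing all matches of a patch would be too expensive. We show that polylogarithmically many random copies per patch suffice once they are composed, much as few random generators give an expanding Cayley graph [15]. The difficulty is that a copy can lead to pixels with no good patch of their own.

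One half of Theorem 3.4 uses a theorem of Cohen, Pohoata and Zakharov [16]. The other half follows the arithmetic constructions of point-line configurations and Nikodym sets in [17]. It uses the trace form of a totally real number field, an idea that we attribute to Pohoata [18]. We need a good line through every pixel, and not only through the points of the configuration. We obtain this by making the configuration a Cartesian product, using Behrend's sphere argument [19]. That half is proved in full here.

Section 2 defines the oracle, the effective sizes and the filter. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

**Notations.** The grid is periodic: $\Omega=(\mathbb Z/N\mathbb Z)^2$. We write $|A|$ for the cardinality of a set $A$. Fix an integer $r\ge1$ with $N\ge8r$. A *shape* is a set $V\subset\mathbb Z^2\cap[-r,r]^2$ containing $0$, and a *patch* is a translate $x+V\subset\Omega$. Throughout, $\mathcal V$ is a nonempty family of shapes, and
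$$\ell=\ln(n|\mathcal V|),\qquad T=\lceil\log_2n\rceil,\qquad \mathrm{MSE}(\widetilde f,f)=\frac1n\,\mathbb E\|\widetilde f-f\|_2^2 .$$
The positive constants $c,C$ may change between occurrences. They are absolute unless a dependence is indicated.

## 2 Statistical framework and shape-adaptive filter

### 2.1 Oracle weights and oracle patches

For a shape $V$, define the distance between clean patches
$$\phi_V(x,x_0)=\max_{\tau\in V}|f(x+\tau)-f(x_0+\tau)|. \tag{3}$$
Since $\phi_V(x,x_0)\ge|f(x)-f(x_0)|$, the risk at $x_0$ of the mean (2) with non-random weights is at most
$$\mathcal J_V(w)=\Big(\sum_xw(x,x_0)\phi_V(x,x_0)\Big)^2+\sigma^2\sum_xw(x,x_0)^2 .$$
This is the functional of [1]. When $\phi_V(\cdot,x_0)$ is not identically zero, its minimizer is proportional to $\max\{a-\phi_V(\cdot,x_0),0\}$ for an explicit bandwidth $a$ [1, Theorem 2.1].

Our oracle also chooses the shape. Its risk bound at $x_0$, and the average of this bound, are
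$$J(x_0)=\min_{V\in\mathcal V}\min_w\mathcal J_V(w),\qquad R_{\mathcal V}(f)=\frac1n\sum_{x_0\in\Omega}J(x_0). \tag{4}$$
The choices at neighbouring pixels need not be related. The family consisting of the single shape $\{0\}$ gives the oracle of [1] with the whole image as search window.

### 2.2 Effective size of a family of patches

For a nonempty set $U\subset\Omega$, let
$$k_U(x)=\min_{V\in\mathcal V}|U\cap(x+V)|.$$
This is the number of points of $U$ that $x$ must see, whichever patch it chooses.

**Definition 2.1.** The upper and lower *effective sizes* of $\mathcal V$ are
$$\overline m(\mathcal V)=\min_{U\ne\emptyset}\frac n{|U|}\max_{x\in\Omega}k_U(x),\qquad \underline m(\mathcal V)=\min_{U\neq\emptyset}\frac n{|U|}\max_{x\in U}k_U(x).$$

We have $1\le\underline m\le\overline m\le\min_{V\in\mathcal V}|V|$, the last inequality coming from $U=\Omega$. For a single shape $V$, averaging over $x$ gives $\overline m=|V|$.

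To see why these numbers matter, suppose that $k_U(x)\le1$ for all $x$. Put arbitrary binary values on $U$ and zero elsewhere. Every pixel then has a patch that is blank or contains one spike, so the image is highly repetitive for the oracle. Yet it contains $|U|$ independent bits, each observed only once.

### 2.3 Construction of the filter and computational issues

We describe partitions of $\Omega$ by programs with two kinds of instructions.

- A *seed* is a pixel.
- A *copy* is a pair $(P,t)$, where $P$ is a patch with shape in $\mathcal V$ and $t\in\Omega$. It *links* $y$ and $y+t$ for every $y\in P$. Links are undirected.

A program is a sequence of stages, each a nonempty list of instructions. Initially no pixel is labelled. In a stage, each unlabelled seed first receives a new label. Then $2T$ rounds are performed. In one round, every unlabelled pixel that is linked to a labelled pixel by a copy of this stage takes the label of the first such pixel in raster order.

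If all pixels end up labelled, the labels define a partition $\mathcal P$. Let $q(\mathcal P)$ be the least number of instructions in a program producing $\mathcal P$. The number $|\mathcal P|$ of classes is at most $q(\mathcal P)$. Let $\Pi_{\mathcal P}$ be the orthogonal projection that averages over each class.

> **Algorithm: shape-adaptive filter**
>
> **Input:** the image $v$, the variance $\sigma^2$ and the family $\mathcal V$.
>
> 1. For each partition $\mathcal P$ produced by some program, set $\pi_{\mathcal P}=(8n^2|\mathcal V|)^{-q(\mathcal P)}$.
> 2. Compute the probability weights
> $$\rho_{\mathcal P}\propto\pi_{\mathcal P}\exp\Big(-\frac{\|v-\Pi_{\mathcal P}v\|_2^2+2\sigma^2|\mathcal P|}{4\sigma^2}\Big).$$
> 3. Return $\widehat f=\sum_{\mathcal P}\rho_{\mathcal P}\Pi_{\mathcal P}v$.

The output has the form (2), with weights computed from $v$. Steps 2 and 3 are the exponential weighting of Leung and Barron [20]; exponential weighting was applied to patches in [21, 22]. The sum has exponentially many terms, so the filter serves to establish what is statistically attainable.

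## 3 Properties of the filter

### 3.1 Oracle inequality and minimax risk

**Theorem 3.1.** *For every image $f:\Omega\to\mathbb R$ and every nonempty subfamily $\mathcal V'\subset\mathcal V$,*
$$\mathrm{MSE}(\widehat f,f)\le C\ell^2R_{\mathcal V'}(f)+C\ell^7\frac{\sigma^2}{\underline m(\mathcal V')}. \tag{5}$$

Proof: see Appendix A.1. ∎

The filter does not depend on $\mathcal V'$. If $\mathcal V$ contains shapes of several sizes, it therefore attains the best of the corresponding bounds.

For $a\ge0$ and an integer $1\le K\le n$, let $\mathcal F(a,K)$ be the class of images with the following property: for each $x_0$ there is $V\in\mathcal V$ such that $\phi_V(x,x_0)\le a$ for at least $K$ pixels $x$.

**Theorem 3.2.** *For every family $\mathcal V$,*
$$\sup_{f\in\mathcal F(a,K)}\mathrm{MSE}(\widehat f,f)\le C\ell^2\Big(a^2+\frac{\sigma^2}K\Big)+C\ell^6\frac{\sigma^2}{\overline m(\mathcal V)}. \tag{6}$$
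*If $a\le\sigma$ and $n\ge CKr^5$, then*
$$\inf_{\widetilde f}\sup_{f\in\mathcal F(a,K)}\mathrm{MSE}(\widetilde f,f)\ge c\Big(a^2+\frac{\sigma^2}K+\frac{\sigma^2}{\overline m(\mathcal V)}\Big), \tag{7}$$
*where the infimum is over all estimators.*

**Corollary 3.3.** *Let $A\ge1$ and $n\ge CAr^7$. If an estimator satisfies $\mathrm{MSE}(\widetilde f,f)\le AR_{\mathcal V}(f)+\delta\sigma^2$ for all $f$, then $\delta\ge c/\overline m(\mathcal V)$.*

Proofs: see Appendix A.2. ∎

For the shape $\{0\}$ we have $\overline m=1$, so on large images the pointwise oracle cannot be matched uniformly with a remainder below order $\sigma^2$.

The averaging over pixels in (5) is also necessary. In the proof of (7), some pixels have risk of order $\sigma^2$ under every estimator, while their oracle bound is at most $\sigma^2/K$. A pixel-by-pixel comparison of the kind proved in [11, 12] is therefore impossible for this oracle.

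### 3.2 Effective sizes of the usual families

For integers $L\ge W\ge1$, let $\mathcal V_{L,W}$ consist of the intersections with $\mathbb Z^2$ of all rotations of $[-L,L]\times[-W,W]$ about the origin. Here $r=2L$, and each shape has of order $LW$ pixels. Each lattice point enters and leaves the rotating rectangle a bounded number of times. Hence $|\mathcal V_{L,W}|\le CL^2$ and $\ell\le C\ln n$.

**Theorem 3.4.** *For every $\epsilon>0$,*
$$c(\epsilon)\Big(\frac LW\Big)^{-\epsilon}L^{1/2}W^{3/2}\le\underline m(\mathcal V_{L,W})\le\overline m(\mathcal V_{L,W})\le C(\epsilon)\Big(\frac LW\Big)^{\epsilon}L^{1/2}W^{3/2}.$$

Proof: see Appendix A.3. ∎

Combine this with Theorem 3.1 and Corollary 3.3. When $n\ge CL^7\ln^2n$, the best remainder in an oracle inequality with leading factor $C\ln^2n$ is
$$\frac{\sigma^2}{L^{1/2}W^{3/2}},$$
up to powers of $\ln n$ and a factor $(L/W)^{o(1)}$. A thin rotating patch of $m$ pixels is thus worth about $\sqrt m$ pixels.

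**Proposition 3.5.**

*(i) Let $\mathcal V$ consist of $k$ shapes with at least $m$ pixels each, every one the intersection of $\mathbb Z^2$ with a convex set symmetric about $0$. Then $\underline m\ge m/(32k)$.*

*(ii) Let $\mathcal V$ consist of the four $b\times b$ squares of pixels having $0$ as a corner, with $r=b$. Then $b/8\le\underline m\le\overline m\le8b$.*

Proof: see Appendix A.4. ∎

A bounded number of centred convex shapes therefore costs only a constant factor. Four one-sided shapes already reduce the effective size from $b^2$ to order $b$.

The last result explains the maximum norm in (3). Define $R^{(2)}_{\mathcal V}$ as in (4), replacing $\phi_V(x,x_0)$ by the larger of $|f(x)-f(x_0)|$ and the root mean square distance between the two patches.

**Proposition 3.6.** *Let $\mathcal V$ consist of the horizontal and vertical centred segments of $2r+1$ pixels. Let $b$ divide $N$, with $2\le b\le r$. For every estimator there is an image with*
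$$R^{(2)}_{\mathcal V}(f)\le\sigma^2\Big(\frac1{b^3}+\frac4n\Big)\qquad\text{and}\qquad\mathrm{MSE}(\widetilde f,f)\ge\frac{\sigma^2}{16b^2}.$$

Proof: see Appendix A.4. ∎

If such a $b$ satisfies $b\ge32A$, an oracle inequality for $R^{(2)}_{\mathcal V}$ with leading factor $A$ needs a remainder of at least $\sigma^2(1/(32b^2)-4A/n)$, however long the patches are.

## 4 Conclusion

With patches compared in the maximum norm, the optimal weights bound can be attained on every image even when the patch changes from pixel to pixel. The cost is a logarithmic factor and a remainder governed by the geometry of the family. On large images we determined this remainder for rotating rectangles, up to logarithms and a factor $(L/W)^{o(1)}$.

We have not optimized the powers of the logarithm. For a general family, the remainder in the oracle inequality is only located between $\sigma^2/\overline m$ and $\sigma^2/\underline m$, up to logarithms. We also do not know which remainder is attainable in polynomial time.

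## A Proofs of the main results

### A.1 Proof of Theorem 3.1

We use the following result of Leung and Barron [20]. Take finitely many orthogonal projections $\Pi_i$ of ranks $d_i$, and numbers $\pi_i>0$ with $\sum_i\pi_i\le1$. In model (1), mix the $\Pi_iv$ with weights proportional to $\pi_i\exp(-(\|v-\Pi_iv\|_2^2+2\sigma^2d_i)/(4\sigma^2))$. The expected squared error of the mixture is at most
$$\min_i\big\{\|f-\Pi_if\|_2^2+\sigma^2d_i+4\sigma^2\ln(1/\pi_i)\big\}.$$

There are at most $2n^2|\mathcal V|$ different instructions, and one extra bit per instruction marks the ends of the stages. So there are at most $(4n^2|\mathcal V|)^q$ programs with $q$ instructions, and $\sum_{\mathcal P}\pi_{\mathcal P}\le1$.

Consider a program with $q$ instructions that labels all pixels, and let $\operatorname{seed}(y)$ be the seed whose label $y$ receives. The class mean is the best constant approximation on each class, so
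$$\mathbb E\|\widehat f-f\|_2^2\le\sum_{y\in\Omega}\big(f(y)-f(\operatorname{seed}(y))\big)^2+C\ell\sigma^2q. \tag{8}$$
It remains to construct a short and accurate program. Programs for $\mathcal V'$ are also programs for $\mathcal V$. We carry out the construction with $\mathcal V'$ and drop the prime.

**Lemma A.1.** *Let $E\subset\Omega$, and choose $V_x\in\mathcal V$ for each $x\in E$. Then $E$ is covered by at most $1+(n/\underline m)\ln n$ of the patches $x+V_x$. If $E=\Omega$, one may replace $\underline m$ by $\overline m$.*

Proof: Let $U\ne\emptyset$ be the part of $E$ not yet covered. By Definition 2.1, some $x\in U$ satisfies $|U\cap(x+V_x)|\ge\underline m|U|/n$. Select this patch and repeat. After $i$ steps at most $ne^{-i\underline m/n}$ pixels remain. If $E=\Omega$, we may select any $x\in\Omega$, which gives the same bound with $\overline m$. ∎

The next lemma is the main step. The number of copies it uses does not grow with $K$.

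**Lemma A.2.** *Let $P_1,\dots,P_I$ be patches with shapes in $\mathcal V$, where $I\ge1$. Let $S_1,\dots,S_I\subset\Omega$ be sets of exactly $K\ge1$ shifts such that*
$$|f(y+s)-f(y)|\le a\qquad(y\in P_i,\ s\in S_i).$$
*Let $B=\Omega\setminus\bigcup_iP_i$. There is a list of at most $CIT^4$ copies such that:*

*(a) the values of $f$ at linked pixels differ by at most $2a$;*

*(b) for all but at most $23|B|$ pixels, the ball of radius $T$ around the pixel in the graph of links contains at least $K/(32T)$ pixels.*

Proof: For $y\in P_i$, call $y+S_i$ the *star* with index $(i,y)$. Stars with different indices are counted separately. Let $d(z)$ be the number of stars containing $z$. It is also the number of pairs $(i,s)$ with $s\in S_i$ and $z\in P_i+s$. Call $z$ *popular* if $d(z)\ge K/T$. For $y\notin B$, let $i(y)$ be the first index with $y\in P_i$.

*Step 1: two random maps.* Choose independent uniform shifts $t_i\in S_i$, and set
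$$G(y)=y+t_{i(y)},\qquad y\notin B.$$
The map $G$ follows links of the $I$ copies $(P_i,t_i)$.

To define $F$, take such a map $G$ and an independent sequence of independent triples $(i_k,s_k,s'_k)$, $k\ge1$. Here $i_k$ is uniform in $\{1,\dots,I\}$, and given $i_k$ the shifts $s_k,s'_k$ are independent and uniform in $S_{i_k}$.

- If $z$ is popular, take the first $k$ with $z\in P_{i_k}+s_k$, and set $F(z)=z-s_k+s'_k$.
- If $z$ is not popular and $z\notin B$, set $F(z)=G(z)$.
- Otherwise $z$ is *killed*.

The first case follows a link of the copy $(P_{i_k}+s_k,\ s'_k-s_k)$. All the copies used satisfy (a).

One triple serves a given popular pixel $z$ with probability $d(z)/(IK)\ge1/(IT)$. The probability that some popular pixel is unserved after $k$ triples is at most $ne^{-k/(IT)}$. So $F$ uses at most $CIT^2$ copies in expectation.

For popular $z$, the law of $F(z)$ is obtained by choosing uniformly a star containing $z$, and then uniformly a pixel of that star.

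*Step 2: few walks are killed.* For $t=1,\dots,T$, take two maps $H_t^0,H_t^1$, all $2T$ maps being independent. They have the law of $G$ for $t=1$ and the law of $F$ for $t\ge2$. A word $\omega\in\{0,1\}^T$ and a starting pixel $y\notin B$ define a walk, which applies $H_t^{\omega_t}$ at time $t$ unless it has been killed.

Let $\mu_t(z)$ be the sum, over all $y\notin B$, of the probability that the walk from $y$ is at $z$ at time $t$. This does not depend on $\omega$. We claim that
$$\mu_t(z)\le(1+1/T)^{t-1}\,d(z)/K. \tag{9}$$
At time $1$, each star receives mass at most $1$ and spreads it evenly over its $K$ pixels. This gives (9) for $t=1$.

Suppose that $\mu_t\le\gamma d/K$. A popular pixel sends at most $\gamma/K$ to each star containing it, so a star receives at most $\gamma$ from popular pixels. An unpopular pixel $z\notin B$ has mass at most $\gamma/T$ and sends it to the star $(i(z),z)$. Different such pixels use different stars. Each star thus receives at most $\gamma(1+1/T)$, which proves (9).

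By (9), the mass killed in one step is at most $e|B|/T$. Let $p(y)$ be the probability that a walk from $y$ is ever killed. Then $\sum_yp(y)\le e|B|$. Call $y$ *good* if $y\notin B$ and $p(y)\le1/8$. At most $(1+8e)|B|\le23|B|$ pixels are not good.

*Step 3: few walks collide.* Fix a good $y$ and two words $\omega\ne\omega'$. Let $t_0$ be the last time at which the words differ. At that time the two walks use independent maps. A map sends a given pixel to a given target with probability at most $1/K$. So both walks are alive and at the same pixel at time $t_0$ with probability at most $1/K$.

At each later time they use the same map. Suppose that they are at distinct pixels. Condition on the past and on the pairs $(i_k,s_k)$ of this map. If the two pixels use the same triple, or the same shift $t_i$, they undergo the same translation and remain distinct. Otherwise their destinations are independent and uniform on sets of size $K$, so they coincide with probability at most $1/K$. The two walks therefore survive and end at the same pixel with probability at most $T/K$.

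Let $\Gamma$ be the fraction of all ordered pairs of words whose walks survive and have the same endpoint. Since $2^T\ge n\ge K$,
$$\mathbb E\Gamma\le2^{-T}+T/K\le2T/K.$$
By Markov's inequality, $\Gamma>8T/K$ has probability at most $1/4$. Since $p(y)\le1/8$, so does the event that more than half of the walks are killed. Outside these two events, the Cauchy–Schwarz inequality gives at least $1/(4\Gamma)\ge K/(32T)$ distinct endpoints. They all lie within $T$ links of $y$.

*Step 4: repetition.* Repeat the construction $T+2$ times independently, and keep all the copies. The probability that some good pixel fails every time is at most $n2^{-T-2}\le1/4$. The expected number of copies is at most $CIT^4$, and twice this bound is exceeded with probability at most $1/2$. Some outcome therefore has all the required properties. ∎

**Proof of Theorem 3.1.** Put $a_j=2^{-j}\sigma$. Let $E_j$ be the set of pixels $x_0$ for which some $V\in\mathcal V$ gives $\phi_V(x,x_0)\le a_j$ for at least $4^j$ pixels $x$. Let $B_j=\Omega\setminus E_j$ and $j^*=\lfloor\log_4n\rfloor$. Then $B_{j^*+1}=\Omega$.

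Take $V$ and $w$ attaining $J(x_0)$. By Markov's inequality, the pixels with $\phi_V(x,x_0)\le2\sqrt{J(x_0)}$ carry weight at least $1/2$. Since $\sum_xw(x,x_0)^2\le J(x_0)/\sigma^2$, the Cauchy–Schwarz inequality shows that there are at least $\sigma^2/(4J(x_0))$ such pixels. Hence $x_0\in E_j$ whenever $a_j^2\ge4J(x_0)$. Summing a geometric series at each pixel gives
$$\sum_{j=1}^{j^*+1}a_j^2|B_j|\le\frac{16}3\,nR_{\mathcal V}(f). \tag{10}$$

We construct stages $j=j^*,j^*-1,\dots,1$. After stage $j$, the following will hold:

- at most $23|B_j|$ pixels are unlabelled;
- every labelled pixel satisfies $|f(y)-f(\operatorname{seed}(y))|\le8Ta_j$.

Both statements hold initially, with $j=j^*+1$. If $E_j$ is empty, we skip stage $j$ and they remain true.

Otherwise, cover $E_j$ by Lemma A.1, using the shapes that witness membership in $E_j$. Each selected patch has $4^j$ shifts with tolerance $a_j$. Apply Lemma A.2 with $K=4^j$ and $a=a_j$, noting that $B\subset B_j$. This gives the copies of stage $j$. There are at most $CT^5n/\underline m$ of them.

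Consider the balls of radius $T$ that have at least $4^j/(32T)$ pixels and contain no labelled pixel. Choose a maximal disjoint collection of them, and take their centres as seeds. These balls consist of unlabelled pixels, so there are at most $32T\,4^{-j}\cdot23|B_{j+1}|$ seeds.

Any ball with at least $4^j/(32T)$ pixels either contains a labelled pixel or meets a chosen ball. Its centre is therefore labelled within $2T$ rounds. With Lemma A.2(b), this proves the first statement. A label travels along at most $2T$ links during the stage, so the error is at most $4Ta_j+8Ta_{j+1}=8Ta_j$. This proves the second.

A last stage makes each remaining pixel a seed. There are at most $23|B_1|$ of these, and their error is zero.

At most $23|B_{j+1}|$ pixels are labelled during stage $j$. By (10),
$$\sum_y\big(f(y)-f(\operatorname{seed}(y))\big)^2\le CT^2\sum_{j=1}^{j^*}a_j^2|B_{j+1}|\le CT^2nR_{\mathcal V}(f).$$
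Using (10) again for the seeds, the number of instructions satisfies
$$q\le CT\,\frac{nR_{\mathcal V}(f)}{\sigma^2}+CT^6\frac n{\underline m}.$$
Since $T\le C\ell$, substituting these bounds in (8) proves (5). ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

**Upper bound.** Let $f\in\mathcal F(a,K)$. Apply Lemma A.1 with $E=\Omega$, and then Lemma A.2 with $B=\emptyset$. We obtain at most $CT^5n/\overline m$ copies, and every ball of radius $T$ has at least $K/(32T)$ pixels.

Take as seeds the centres of a maximal disjoint collection of these balls. There are at most $32Tn/K$ seeds. This single stage labels every pixel, with error at most $4Ta$. Now (8) gives (6).

**Lower bound.** We use a standard form of Assouad's argument.

**Lemma A.3.** *Let $g_1,\dots,g_H$ have disjoint supports and common Euclidean norm $t\le\sigma$. For any image $f_0$ and any estimator, one of the images $f=f_0+\sum_i\omega_ig_i$, $\omega\in\{0,1\}^H$, satisfies $\mathbb E\|\widetilde f-f\|_2^2\ge Ht^2/16$.*

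Proof: Take $\omega$ uniform, and guess $\omega_i$ from the candidate nearest to $\widetilde f$ on the support of $g_i$. A wrong guess forces a squared error of at least $t^2/4$ on that support. Any guess is wrong with probability at least $\mathbb P(\mathcal N(0,1)>t/(2\sigma))>1/4$. ∎

It suffices to obtain each of the three terms in (7) separately.

*The term $a^2$.* Every image with values in $\{0,a\}$ belongs to $\mathcal F(a,K)$. Apply Lemma A.3 with $H=n$ and $t=a$.

For the other two terms, place in $\Omega$ a collection of $M=\lfloor N/(3r)\rfloor^2$ disjoint $3r\times3r$ squares, called tiles. If the constant in the assumption $n\ge CKr^5$ is large enough, then
$$M\ge\frac n{36r^2}\ge3600Kr^3.$$
All our images vanish outside the central $r\times r$ squares of the tiles. A patch $x+V$ can meet such a central square only if $x$ lies in the same tile.

*The term $\sigma^2/K$.* Form $\lfloor M/K\rfloor-1\ge M/(2K)$ groups of $K$ tiles. In each group, fill all central squares with one common pattern, with arbitrary values in $\{0,\sigma/\sqrt K\}$. At least $K$ tiles remain, and we leave them blank. Every patch then has $K$ exact matches. Lemma A.3 applies with $t=\sigma$ and $H\ge r^2M/(2K)\ge n/(72K)$.

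*The term $\sigma^2/\overline m$.* Let $U$ attain $\overline m$. Put $k=\max_xk_U(x)$, and let $V_x$ attain $k_U(x)$. By averaging, some $r\times r$ square $Q$ satisfies $|U\cap Q|\ge r^2|U|/n$. Let $Q^+$ be the concentric $3r\times3r$ square.

Form $S$ by keeping each point of $U\cap Q$ independently with probability $1/k$. Since $\overline m\le9r^2$,
$$\mathbb E|S|\ge r^2/\overline m\ge1/9 .$$
For every $x$ and every integer $h\ge1$,
$$\mathbb P\big(|S\cap(x+V_x)|\ge h\big)\le\binom khk^{-h}\le\frac1{h!}.$$
Let $h$ be the least integer with $h!\ge162r^4$. The event that this count is at least $h$ for some $x\in Q^+$ contributes at most $r^2\cdot9r^2/h!\le1/18$ to $\mathbb E|S|$. We can therefore fix $S\subset Q$ with
$$|S|\ge\frac{r^2}{2\overline m},\qquad |S\cap(x+V_x)|\le h-1\quad\text{for all }x\in Q^+.$$
Moreover $16^{h-1}\le e^{16}(h-1)!<162e^{16}r^4$, so $2^{h-1}\le200r$.

Identify each tile with $Q^+$ by translation. Consider images with values in $\{0,\sigma\}$ that are supported on the translates of $S$. There are at most $9r^2\cdot200r$ pairs consisting of a position $x\in Q^+$ and a pattern on $S\cap(x+V_x)$. For each pair, reserve $K$ tiles and fix their contents so that they display this pattern. This uses at most $1800Kr^3\le M/2$ tiles. In the other tiles, the values on $S$ are arbitrary.

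All these images belong to $\mathcal F(0,K)\subset\mathcal F(a,K)$. Indeed, a pixel at position $x$ in a tile uses $V_x$ and finds $K$ exact matches in the reserved tiles. A pixel outside the tiles uses any $V_x$ with $x\in Q^+$, and matches the reserved blank pattern. Lemma A.3 applies with $t=\sigma$ and $H\ge M|S|/2\ge n/(144\overline m)$. This proves (7). ∎

**Proof of Corollary 3.3.** On $\mathcal F(0,K)$, uniform weights on $K$ exact matches give $R_{\mathcal V}(f)\le\sigma^2/K$. If $n\ge CKr^5$, then (7) gives $\delta\ge c/\overline m-A/K$. Take $K=\lceil18Ar^2/c\rceil$ and use $\overline m\le9r^2$. ∎

### A.3 Proof of Theorem 3.4

Call a set $S\subset\Omega$ *isolated* if every $x\in S$ has a shape $V\in\mathcal V$ with $S\cap(x+V)=\{x\}$.

**Lemma A.4.** *If every isolated set has at most $\alpha n$ points, then $\underline m\ge1/(2\alpha)$.*

Proof: Given $U\neq\emptyset$, let $V_x$ attain $k_U(x)$, and put $k=\max_{x\in U}k_U(x)$. Join distinct $x,y\in U$ if one lies in the chosen patch of the other. This graph has at most $(k-1)|U|$ edges. By Turán's theorem it has an independent set of size at least $|U|/(2k-1)$. Such a set is isolated, so $|U|\le2k\alpha n$. ∎

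**Lower bound on $\underline m$.** We use the following theorem.

**Theorem (Cohen, Pohoata and Zakharov [16]).** *For every $\epsilon>0$ there is $C(\epsilon)$ with the following property. Let $0<\delta\le1$, let $p_1,\dots,p_k\in[0,1]^2$, and let $\Lambda_i$ be a line through $p_i$. If $\operatorname{dist}(p_i,\Lambda_j)\ge\delta$ for all $i\ne j$, then $k\le C(\epsilon)\delta^{-3/2-\epsilon}$.*

Let $S$ be isolated for $\mathcal V_{L,W}$. Attach to each of its points the long axis of a rectangle that isolates it. Consider a square of $\lceil L/2\rceil\times\lceil L/2\rceil$ pixels. Its diameter is less than $L$. So each point of $S$ in this square is at distance more than $W$ from the axis of every other point of $S$ in the square.

After scaling by $1/L$, the theorem shows that the square contains at most $C(\epsilon)(L/W)^{3/2+\epsilon}$ points of $S$. Averaging over its translates gives
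$$\frac{|S|}n\le C(\epsilon)\,\frac{(L/W)^{3/2+\epsilon}}{L^2}.$$
Lemma A.4 gives the required bound.

**Upper bound on $\overline m$.** Fix a totally real number field of degree $D\ge\max\{3,2/\epsilon\}$, for instance $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. In the rest of this proof, constants may depend on the field.

Let $\iota_1,\dots,\iota_D$ be its real embeddings, and write $\operatorname{Tr}=\sum_j\iota_j$. For $\lambda\ge1$, let $\mathcal O(\lambda)$ be the set of algebraic integers $\xi$ of the field with $|\iota_j\xi|\le\lambda$ for all $j$. The integers of the field embed as a lattice in $\mathbb R^D$, so $|\mathcal O(\lambda)|\ge c\lambda^D$. A nonzero algebraic integer has norm at least $1$ in absolute value. Hence
$$|\iota_1\zeta|\ge\lambda^{-(D-1)}\qquad\text{for }\zeta\in\mathcal O(\lambda)\setminus\{0\}. \tag{11}$$

*Step 1: a product configuration.* Traces of algebraic integers are rational integers. By the pigeonhole principle there are sets
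$$X\subset\mathcal O(\lambda),\quad|X|\ge c\lambda^{D-2},\qquad Y\subset\mathcal O(\lambda^2),\quad|Y|\ge c\lambda^{2D-2},$$
such that $\operatorname{Tr}(\xi^2)$ is constant on $X$ and $\operatorname{Tr}\eta$ is constant on $Y$.

For distinct pairs $(\xi,\eta),(\xi',\eta')\in X\times Y$, put
$$\zeta=\eta'-\eta-\xi(\xi'-\xi)\in\mathcal O(4\lambda^2).$$
If $\xi=\xi'$, then $\zeta=\eta'-\eta\ne0$. Otherwise,
$$\operatorname{Tr}\zeta=\operatorname{Tr}(\xi^2)-\operatorname{Tr}(\xi\xi')=\frac12\sum_j(\iota_j\xi-\iota_j\xi')^2>0,$$
so again $\zeta\neq0$.

Associate with $(\xi,\eta)$ the point
$$p=\big(L\,\iota_1\xi/\lambda,\ L\,\iota_1\eta/\lambda^2\big)\in[-L,L]^2,$$
and the line $\Lambda_p$ through $p$ with slope $\iota_1\xi/\lambda\in[-1,1]$. The point $p'$ associated with $(\xi',\eta')$ is at vertical distance $L|\iota_1\zeta|/\lambda^2$ from $\Lambda_p$. By (11),
$$\operatorname{dist}(p',\Lambda_p)\ge L\,4^{-D}\lambda^{-2D}.$$

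If $L/W<5\cdot4^D$, the required bound follows from $\overline m\le CL^2$. Otherwise choose $\lambda\ge1$ with $\lambda^{2D}=L/(5\cdot4^DW)$. Then
$$\operatorname{dist}(p',\Lambda_p)\ge5W \tag{12}$$
for distinct pairs, and there are at least $c\lambda^{3D-4}\ge c(L/W)^{3/2-2/D}$ points.

*Step 2: a patch for every pixel.* Round both coordinates of every point to the nearest integer. By (12), the points remain distinct. They form a product set $S=X'\times Y'\subset\mathbb Z^2$. Let $x=(x_1,x_2)\in\mathbb Z^2$.

- If $\operatorname{dist}(x_1,X')>W$, the vertical rectangle centred at $x$ misses $S$.
- If $\operatorname{dist}(x_2,Y')>W$, the horizontal rectangle centred at $x$ misses $S$.
- Otherwise, because $S$ is a product, $x$ is within distance $\sqrt2(W+1/2)<2.2W$ of one of the unrounded points $p$. The rectangle centred at $x$ and parallel to $\Lambda_p$ lies within $3.2W$ of that line. By (12), every rounded point other than that of $p$ is more than $4W$ from the line.

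Every pixel therefore has a patch containing at most one point of $S$.

Let $U\subset\Omega$ be the union of $\lfloor N/(8L)\rfloor^2$ translates of $S$, placed on a square grid with spacing $8L$. All patches at a given pixel together meet at most one of these translates. Hence $k_U\le1$ on $\Omega$, and
$$\overline m\le\frac n{|U|}\le\frac{CL^2}{(L/W)^{3/2-2/D}}\le C\Big(\frac LW\Big)^\epsilon L^{1/2}W^{3/2}.\qquad∎$$

### A.4 Proofs of Propositions 3.5 and 3.6

**Proof of Proposition 3.5.** (i) Write $V=\mathbb Z^2\cap\Sigma$ with $\Sigma$ symmetric and convex, and let $V_0=\mathbb Z^2\cap\frac12\Sigma$. At least $|V|/16$ points of $V$ lie in one residue class modulo $4\mathbb Z^2$. If $u,u'$ are two such points, then $(u-u')/4\in V_0$. So $|V_0|\ge m/16$.

Since $V_0-V_0\subset V$, the points $x$ of an isolated set that use the shape $V$ have disjoint translates $x+V_0$. There are at most $16n/m$ of them. Apply Lemma A.4 with $\alpha=16k/m$.

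(ii) Two points of an isolated set that lie in the same row and use the same shape are at least $b$ apart. Lemma A.4 with $\alpha=4/b$ gives $\underline m\ge b/8$.

Conversely, let $U$ consist of the pixels with $x_1+x_2\equiv4bj\pmod N$ for some $0\le j<\lfloor N/(4b)\rfloor$. Its density is at least $1/(8b)$. For a pixel $x$, let $t\ge0$ be the cyclic distance from the preceding one of these values to $x_1+x_2$. If $t\le2b$, the square $x+\{0,\dots,b-1\}^2$ meets $U$ at most in $x$. If $t>2b$, the opposite square misses $U$. Thus $k_U\le1$ and $\overline m\le8b$. ∎

**Proof of Proposition 3.6.** Consider all images with values in $\{0,\sigma\}$ that are supported on the subgrid $S=(b\mathbb Z/N\mathbb Z)^2$. Lemma A.3 gives the lower bound on the risk.

A pixel outside $S$ lies in a blank row or a blank column. The corresponding patch has at least $n/2$ exact matches, so the oracle bound at this pixel is at most $2\sigma^2/n$.

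At a pixel of $S$, use uniform weights on the pixels of $S$ with the same value. The central differences vanish. The mean square patch distances are at most $2\lfloor r/b\rfloor\sigma^2/(2r+1)\le\sigma^2/b$. The variance terms sum to at most $2\sigma^2$ over $S$. Adding these contributions gives $R^{(2)}_{\mathcal V}(f)\le\sigma^2(b^{-3}+4/n)$. ∎

## References

[1] Q. Jin, I. Grama, C. Kervrann, and Q. Liu. Non-local means and optimal weights for noise removal. *SIAM J. Imaging Sciences*, 2017.

[2] A. Buades, B. Coll, and J.-M. Morel. A review of image denoising algorithms, with a new one. *Multiscale Modeling & Simulation*, 4(2):490–530, 2005.

[3] J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.*, 6(5):1122–1137, 1978.

[4] A. Maleki, M. Narayan, and R. G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33(3):370–387, 2012.

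[5] A. Maleki, M. Narayan, and R. G. Baraniuk. Anisotropic nonlocal means denoising. *Appl. Comput. Harmon. Anal.*, 35(3):452–482, 2013.

[6] C.-A. Deledalle, V. Duval, and J. Salmon. Non-local methods with shape-adaptive patches (NLM-SAP). *J. Math. Imaging Vision*, 43(2):103–120, 2012.

[7] K. Dabov, A. Foi, V. Katkovnik, and K. Egiazarian. BM3D image denoising with shape-adaptive principal component analysis. In *SPARS*, 2009.

[8] E. Arias-Castro, J. Salmon, and R. Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. *SIAM J. Imaging Sciences*, 5(3), 2012.

[9] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, 27(2), 2009.

[10] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

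[11] O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25(3):929–947, 1997.

[12] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14(4), 2008.

[13] G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[14] J. A. Storer and T. G. Szymanski. Data compression via textual substitution. *J. ACM*, 29(4):928–951, 1982.

[15] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2):271–284, 1994.

[16] A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.

[17] Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

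[18] C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026.

[19] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.

[20] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 52(8):3396–3410, 2006.

[21] J. Salmon and E. Le Pennec. NL-means and aggregation procedures. In *IEEE Int. Conf. Image Processing*, pages 2977–2980, 2009.

[22] C. Kervrann. PEWA: Patch-based exponentially weighted aggregation for image denoising. In *Neural Information Processing Systems*, pages 2150–2158, 2014.
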